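# ASYMPTOTIC EXPANSIONS FOR THE SEMIALGEBRAIC SPLIT CONVEX FEASIBILITY PROBLEM IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection algorithm for a possibly inconsistent multiple-set split convex feasibility problem with semialgebraic sets in Euclidean spaces. All its orbits converge once a single finite sum of rational powers of $t,\log t,\log\log t,\dots$ is subtracted, where $t$ is the step size times the number of iterations. In particular, the difference of any two orbits converges. For general convex sets this fails even in the plane. We also obtain such an expansion, with a bounded remainder, for every semialgebraic nonexpansive self-mapping of a finite dimensional normed space.

2020 *Mathematics Subject Classification.* 47H09, 47H06, 14P10, 90C25, 91A15.

*Key words and phrases.* Accretive operator, inconsistent feasibility problem, iterated logarithm, nonexpansive mapping, Puiseux expansion, semialgebraic set.

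Consider real Hilbert spaces $H_1$ and $H_2$, nonempty closed convex sets $\Omega,C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, and bounded linear operators $T_1,\dots,T_r:H_1\to H_2$. We allow $p=0$. The *multiple-set split convex feasibility problem* (MSCFP) asks for a point of $\Omega\cap C_1\cap\dots\cap C_p$ which each $T_j$ maps into $Q_j$. It was introduced in Euclidean spaces by Censor, Elfving, Kopf and Bortfeld [8], and in the present form by Masad and Reich [13].

Given positive weights $\alpha_i$ and $\beta_j$, one treats the problem by minimizing over $\Omega$ the convex function

$$f(x):=\frac12\sum_{i=1}^p\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\operatorname{dist}(T_jx,Q_j)^2. \tag{1}$$

Its gradient $G$ has the Lipschitz constant $L:=\sum\alpha_i+\sum\beta_j\|T_j\|^2$, which we assume to be positive. Writing $P_K$ for the nearest point projection onto $K$, the algorithm is

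$$x_{n+1}=P_\Omega(x_n-sGx_n),\qquad 0<s<2/L. \tag{2}$$

According to [13], the sequence $(x_n)$ converges weakly if $f$ attains its infimum over $\Omega$, and $|x_n|\to\infty$ otherwise. The second case occurs already in Euclidean spaces, for instance when an affine subspace misses the cone of positive semidefinite matrices but lies at distance zero from it. We show that for data of this kind there is a convergence theorem which covers both cases.

A subset of a Euclidean space is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. Linear, quadratic, second-order cone and semidefinite constraints all define semialgebraic sets.

By a *Puiseux polynomial* we mean a finite, possibly empty, sum $\psi(t)=\sum t^{q_i}c_i$ with $c_i\in\mathbb R^d$ and rational exponents $q_i\in(0,1]$. Set $\ell_0(t):=t$ and $\ell_{k+1}(t):=\log\ell_k(t)$. A *profile* is a curve, defined for large $t$, of the form

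$$\Gamma(t)=\psi_0(t)+\psi_1(\log t)+\psi_2(\log\log t)+\dots+\psi_d(\ell_d(t)), \tag{3}$$

where the $\psi_k$ are Puiseux polynomials. Every nonzero profile has a leading term $\ell_k(t)^qc$ with $c\ne0$, and is therefore unbounded.

**Theorem 1.** *Let $H_1=\mathbb R^d$, let $H_2$ be finite dimensional, and let the sets $\Omega$, $C_i$ and $Q_j$ be semialgebraic. Then there is a unique profile $\Gamma$ such that, for every $x_0\in\mathbb R^d$ and every $s\in(0,2/L)$, the limit*

$$\lim_{n\to\infty}\big(x_n-\Gamma(sn)\big) \tag{4}$$

*exists. The exponents of $\psi_0$ are smaller than $1/2$, and $\Gamma=0$ if and only if $f$ attains its infimum over $\Omega$.*

The idea of the proof is to subtract powers of $t$ until the remaining motion takes place in the time $\log t$. That motion is governed, in the limit, by a new semialgebraic operator whose graph has more translation symmetries than the original one. The procedure can thus be repeated at most $d$ times. We carry it out in four lemmata. They hold for an arbitrary norm, which will be used in Theorem 9.

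We rely on the following facts; for the first three, see [4, Chapter 2].

- **(F1)** A set defined by a first-order formula involving semialgebraic sets is semialgebraic (the Tarski–Seidenberg theorem).
- **(F2)** A real semialgebraic function on a half-line either vanishes eventually or is asymptotic to $at^q$ as $t\to\infty$, with $a\neq0$ and $q$ rational. In particular, if it is bounded, then it converges.
- **(F3)** For each real semialgebraic function $g$ there is a nonzero polynomial $R$ such that $R(x,g(x))=0$ on the domain of $g$.
- **(F4)** Call a curve *tame* if, for large $t$, it has the form $g(\ell_0(t),\dots,\ell_m(t))$ with $g$ semialgebraic. Each coordinate of a tame curve is eventually $C^1$ and monotone. This follows from the o-minimality of the real exponential field [18] and the monotonicity theorem [9].

Let $X$ be $\mathbb R^d$ with any norm $\|\cdot\|$. The symbols $|\cdot|$ and $\operatorname{dist}$ continue to refer to the Euclidean norm. We identify operators with their graphs. A set $A\subset X\times X$ is *m-accretive* if, for each $\lambda>0$, the rule

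$$J^A_\lambda(x+\lambda y):=x,\qquad (x,y)\in A,$$

defines a nonexpansive mapping on all of $X$. We write $J^A:=J^A_1$. Then $A=\{(J^Az,\,z-J^Az):z\in X\}$, so $A$ is closed. A point $u$ is a *zero* of $A$ if $(u,0)\in A$. Translations of $X\times X$ and the mappings $(x,y)\mapsto(ax,by)$, where $a,b>0$, preserve m-accretivity.

**Lemma 2.** *Let $A_t$, $t\ge1$, be m-accretive sets such that $\{(t,w):w\in A_t\}$ is semialgebraic and $\operatorname{dist}(0,A_t)=O(1)$ as $t\to\infty$. Denote by $B=\lim A_t$ the set of all limits of convergent sequences $w_n\in A_{t_n}$ with $t_n\to\infty$. Then $B$ is semialgebraic and m-accretive, and there is $\varepsilon>0$ such that, for all large $t$,*

$$|J^{A_t}z-J^Bz|\le t^{-\varepsilon}\quad\text{whenever } |z|\le t^\varepsilon. \tag{5}$$

*In particular, $\operatorname{dist}(w,A_t)\to0$ for each $w\in B$.*

*Proof.* Choose $(x_t,y_t)\in A_t$ which remain bounded as $t\to\infty$. Since

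$$\|J_\lambda^{A_t}z-x_t\|\le\|z-x_t-\lambda y_t\|,$$

the limit $J_\lambda z:=\lim_{t\to\infty} J^{A_t}_\lambda z$ exists by (F2). The mappings involved are nonexpansive, so $J_\lambda$ is nonexpansive and the convergence is uniform on bounded sets.

It follows that $(J_\lambda z,(z-J_\lambda z)/\lambda)\in B$ for all $z$, and that $x=J_\lambda(x+\lambda y)$ for all $(x,y)\in B$. Thus $B$ is m-accretive and $J^B_\lambda=J_\lambda$. By (F1), both $B$ and the function

$$\rho(t):=\inf\{\delta>0:\ |J^{A_t}z-J^Bz|\le\delta\ \text{ whenever }|z|\le1/\delta\}$$

are semialgebraic. Since $\rho(t)\to0$, (F2) gives $\rho(t)<t^{-\varepsilon}$ for some $\varepsilon>0$ and all large $t$. □

For an m-accretive set $A$ and a Puiseux polynomial $\psi$, define the m-accretive sets

$$A^\psi_t:=\{(x-\psi(t),\ ty+t\psi'(t)):(x,y)\in A\}. \tag{6}$$

They arise from the inclusion $x'\in-Ax$ when $x-\psi$ is taken as the unknown and $\log t$ as the time.

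The next lemma is a counterpart of the approximate solution found by Bewley and Kohlberg [3] for stochastic games. The stabilization of degrees in its proof is adapted from the classical proof of the Newton–Puiseux theorem [17, Chapter IV].

**Lemma 3.** *If $A$ is semialgebraic and m-accretive, then there is a Puiseux polynomial $\psi$ such that $\operatorname{dist}(0,A^\psi_t)=O(1)$ as $t\to\infty$.*

*Proof.* Put $\chi_0:=0$, so that $\operatorname{dist}(0,A_t^{\chi_0})=O(t)$. Suppose that $\chi_{k-1}$ has been constructed. If $\operatorname{dist}(0,A_t^{\chi_{k-1}})=O(1)$, we stop. Otherwise, this distance is asymptotic to a positive multiple of $t^{q_k}$, with $q_k>0$ rational. The set

$$B_k:=\lim t^{-q_k}A_t^{\chi_{k-1}},$$

in which both coordinates have been scaled, is m-accretive by Lemma 2 and does not contain the origin. Hence $c_k:=J^{B_k}_{1/q_k}0$ satisfies $(c_k,-q_kc_k)\in B_k$ and $c_k\ne0$. Set $\chi_k:=\chi_{k-1}+t^{q_k}c_k$. Then

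$$A_t^{\chi_k}=A_t^{\chi_{k-1}}-t^{q_k}(c_k,-q_kc_k),$$

so $\operatorname{dist}(0,A_t^{\chi_k})=o(t^{q_k})$. Thus $1\ge q_1>q_2>\dots>0$.

Suppose that the construction never stops. Let $\Lambda_k$ be the additive group generated by $1,q_1,\dots,q_{k-1}$. Each $\Lambda_k$ is discrete, and therefore

$$q_k\notin\Lambda_k\quad\text{for infinitely many }k. \tag{7}$$

Fix $1\le i\le d$, and indicate $i$-th coordinates by the superscript $(i)$. By (F3), there is a nonzero polynomial $R(t,w)$, $w\in\mathbb R^{d+1}$, such that $R(t,z,(J^A_tz)^{(i)})=0$ for all $t>0$ and $z\in X$. Set

$$v_k:=\big((1-q_k)c_k,\ c_k^{(i)}\big),\qquad \omega_k(t):=\sum_{j\le k}t^{q_j}v_j=\big(\chi_k-t\chi_k',\ \chi_k^{(i)}\big).$$

The expression

$$R\big(t,\ \omega_{k-1}(t)+t^{q_k}w\big) \tag{8}$$

is a nonzero finite sum of powers of $t$ whose coefficients are polynomials in $w$. Let $t^{b_k}R_k(w)$, with $R_k\neq0$, be its leading term. The resolvent of $t^{-q_k}A_t^{\chi_{k-1}}$ is

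$$z\mapsto t^{-q_k}\big[J_t^A(\chi_{k-1}-t\chi_{k-1}'+t^{q_k}z)-\chi_{k-1}\big].$$

So (8) vanishes on the graph of the $i$-th coordinate of this resolvent. Dividing by $t^{b_k}$ and letting $t\to\infty$, we obtain

$$R_k\big(z,(J^{B_k}z)^{(i)}\big)=0,\qquad z\in X. \tag{9}$$

Let $m_k$ be the least degree of a monomial of $R_k(v_k+w)$. We claim that

$$\deg R_{k+1}\le m_k\le\deg R_k. \tag{10}$$

The second inequality is clear. For the first, note that the polynomial $t^{-b_k}R(t,\omega_k(t)+t^{q_k}w)$ converges coefficientwise to $R_k(v_k+w)$. Replace $w$ by $t^{-\delta}w$, where $\delta:=q_k-q_{k+1}>0$. Now all coefficients of degree greater than $m_k$ are $O(t^{-\delta(m_k+1)})$, while some coefficient of degree $m_k$ has the exact order $t^{-\delta m_k}$. Thus no monomial of degree greater than $m_k$ occurs in the leading term, which proves (10).

By (10), for all large $k$ we have $m_k=\deg R_k=m$, a constant. Then $\widetilde R_k(w):=R_k(v_k+w)$ is homogeneous of degree $m$. The homogeneous parts of $R_k(w)=\widetilde R_k(w-v_k)$ of degrees $m$ and $m-1$ are $\widetilde R_k$ and $-\partial_{v_k}\widetilde R_k$, respectively.

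In (8), a monomial of degree $j$ in $w$ is multiplied only by powers of $t$ with exponents in $jq_k+\Lambda_k$. So if $q_k\notin\Lambda_k$, then $R_k$ cannot contain monomials of two consecutive degrees. For all large $k$ with $q_k\notin\Lambda_k$ we conclude that $\partial_{v_k}\widetilde R_k=0$. In other words, $R_k$ is invariant under translations along $v_k$.

By (7), we may fix one $k$ for which this invariance holds for all $i=1,\dots,d$. Choose $z\in X$ such that none of the $d$ corresponding one-variable polynomials $R_k(z,\cdot)$ vanishes identically. By (9) and the invariance, the continuous function

$$\sigma\mapsto\big(J^{B_k}(z+\sigma(1-q_k)c_k)\big)^{(i)}-\sigma c_k^{(i)}$$

takes its values among the finitely many roots of $R_k(z,\cdot)$, so it is constant. As this holds for each $i$,

$$J^{B_k}\big(z+(1-q_k)c_k\big)-J^{B_k}z=c_k.$$

Since $c_k\ne0$ and $0\le1-q_k<1$, this contradicts the nonexpansivity of $J^{B_k}$. □

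For an m-accretive set $A$, consider the linear space

$$W(A):=\{w\in X\times X:\ A+\mathbb Rw=A\}.$$

Since $J^A$ is single-valued, $W(A)$ contains no vector $(a,-a)$ with $a\neq0$. Hence $\dim W(A)\le d$.

**Lemma 4.** *Let $A$ and $\psi$ be as in Lemma 3, and let $B:=\lim A_t^\psi$. Then at least one of the following holds.*

*(i) There is $c\in X$ such that $(c,0)\in W(A)$ and $A+(0,c)$ has a zero.*

*(ii) $\dim W(B)>\dim W(A)$.*

*Proof.* Let $U:=\{a:(a,0)\in W(A)\}$, and let $V$ be the projection of $W(A)$ onto the second factor. Then $\dim(U\times V)=\dim W(A)$. The set $A_t^\psi$ is invariant under translation by $(a,0)$ for $a\in U$, and by $(a/t,b)$ for $(a,b)\in W(A)$. Letting $t\to\infty$, we see that $U\times V\subset W(B)$.

Let $c$ be the coefficient of $t$ in $\psi$, possibly zero. If $c\in U$, replace $A$ by $A+(0,c)$ and $\psi$ by $\psi-tc$. This changes neither $W(A)$ nor $A_t^\psi$. If the new $\psi$ is zero, then the new $A$ contains points $(x_t,y_t)$ with $(x_t,ty_t)$ bounded. Being closed, it has a zero, and (i) holds.

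We may therefore assume that $\psi$ has a leading term $t^qe$ with $e\neq0$, where either $q<1$ or $e\notin U$. We claim that

$$(e,(1-q)e)\in W(B). \tag{11}$$

Let $(u,v)\in B$ and $\sigma\in\mathbb R$. Choose $(u_t,v_t)\in A_t^\psi$ converging to $(u,v)$, and set $\tilde t:=t-\sigma t^{1-q}/q$, so that $\tilde t/t\to1$. The point of $A$ which yields $(u_t,v_t)$ in (6) yields, at time $\tilde t$, the point

$$\Big(u_t+\psi(t)-\psi(\tilde t),\ \ \frac{\tilde t}{t}v_t+\tilde t\big(\psi'(\tilde t)-\psi'(t)\big)\Big)\in A^\psi_{\tilde t}.$$

We have $\psi'(t)=t^{q-1}(qe+o(1))$ and $\psi''(t)=t^{q-2}(q(q-1)e+o(1))$. Hence this point converges to $(u,v)+\sigma(e,(1-q)e)$, which proves (11).

If the vector in (11) belonged to $U\times V$, we would have $e\in U$, hence $q<1$, and hence $e\in V$. Then $(e,-e)\in W(B)$, which is impossible. So (ii) holds. □

**Lemma 5.** *Let $A$ be semialgebraic and m-accretive. Then there are an integer $0\le k\le d-\dim W(A)$, a profile $\Gamma$ with $\psi_j=0$ for $j>k$, and an m-accretive set $N$ having a zero, with the following property. For each $(u,v)\in N$ there is a tame curve $(\gamma(t),\mu(t))\in A$ such that, with $E:=\mu+\Gamma'-\ell_k'v$,*

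$$\gamma(t)-\Gamma(t)\to u,\qquad E(t)=o(\ell_k'(t)),\qquad\int^\infty|E(t)|\,dt<\infty. \tag{12}$$

*If $v=0$, then in addition*

$$\int^\infty\big(|\gamma'(t)+\mu(t)|+|\mu'(t)|\big)\,dt<\infty. \tag{13}$$

*Proof.* The derivative of a profile is bounded for large $t$. So (12) implies that $\gamma(t)=O(t)$ and $\mu(t)=O(1)$. By (F4), it also implies that $\gamma'-\Gamma'$ and $\mu'$ are integrable at infinity. Thus (13) follows from (12) when $v=0$.

We prove (12) by induction on $d-\dim W(A)$. Suppose first that alternative (i) of Lemma 4 holds, as it must when $\dim W(A)=d$. Take $k:=0$, $\Gamma(t):=tc$ and $N:=A+(0,c)$. For $(u,v)\in N$, the curve $\gamma(t):=u+tc$, $\mu(t):=v-c$ lies in $A$, and $E=0$.

Otherwise, the induction hypothesis applies to $B=\lim A_t^\psi$ and yields $\bar k$, $\bar\Gamma$ and $N$. We keep $N$ and set

$$k:=\bar k+1,\qquad\Gamma(t):=\psi(t)+\bar\Gamma(\log t).$$

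Given $(u,v)\in N$, let $(\bar\gamma,\bar\mu)$ be the corresponding curve in $B$, with error $\bar E$. Write $\tau:=\log t$ and $z:=\bar\gamma(\tau)+\bar\mu(\tau)$. Then $J^Bz=\bar\gamma(\tau)$ and $z=O(\log t)$. By (5),

$$h(t):=J^{A_t^\psi}z-\bar\gamma(\tau)=O(t^{-\varepsilon}).$$

Since $(\bar\gamma(\tau)+h(t),\bar\mu(\tau)-h(t))\in A_t^\psi$, the tame curve

$$\gamma(t):=\psi(t)+\bar\gamma(\tau)+h(t),\qquad\mu(t):=\frac{\bar\mu(\tau)-h(t)}t-\psi'(t)$$

lies in $A$. Clearly, $\gamma-\Gamma\to u$. Moreover, $\ell_k'(t)=\ell_{\bar k}'(\tau)/t$, and so

$$E(t)=\frac{\bar E(\tau)-h(t)}{t}.$$

This function is integrable at infinity. It is also $o(\ell_k'(t))$, because $1/\ell'_{\bar k}(\tau)\le\tau^{\bar k}=o(t^\varepsilon)$. □

We shall pass from (13) to sums by means of the estimate

$$|\gamma(t+s)-\gamma(t)+s\mu(t^*)|\le\int_t^{t+s}\big(|\gamma'+\mu|+s|\mu'|\big),\qquad t\le t^*\le t+s. \tag{14}$$

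*Proof of Theorem 1.* Let $\Phi$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. Its subdifferential $A:=\partial\Phi$ is m-accretive for the Euclidean norm, and is semialgebraic by (F1). Let $k$, $\Gamma$ and $N$ be given by Lemma 5. They depend on neither $x_0$ nor $s$.

Write $\delta_n:=x_n-x_{n-1}$ and let $y\in\Omega$. The variational characterization of $P_\Omega$, the convexity of $f$ and the Lipschitz continuity of $G$ give

$$\langle x_{n-1}-x_n,y-x_n\rangle\le s\langle Gx_{n-1},y-x_n\rangle\le s\Big(f(y)-f(x_n)+\frac L2|\delta_n|^2\Big).$$

Consequently,

$$|x_n-y|^2\le|x_{n-1}-y|^2+2s\big(f(y)-f(x_n)\big)+(sL-1)|\delta_n|^2. \tag{15}$$

For $n\geq2$ we may take $y=x_{n-1}$, obtaining $(2-sL)|\delta_n|^2\le2s(f(x_{n-1})-f(x_n))$. Since $f\ge0$,

$$\sum|\delta_n|^2<\infty. \tag{16}$$

Let $u$ be a zero of $N$, and let $(\gamma,\mu)$ be the curve associated with $(u,0)$. For large $n$, set

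$$\gamma_n:=\gamma(sn),\quad\mu_n:=\mu(sn),\quad\eta_n:=x_n-\gamma_n,\quad\Delta_n:=\gamma_n-\gamma_{n-1},\quad\rho_n:=\Delta_n+s\mu_n.$$

By (13) and (14), $\sum|\rho_n|<\infty$. Since $\mu_n\in\partial\Phi(\gamma_n)$, we have $\gamma_n\in\Omega$ and

$$D_n:=f(x_n)-f(\gamma_n)-\langle\mu_n,\eta_n\rangle\ge0.$$

Apply (15) with $y=\gamma_n$. Using $sL-1\le1$ and $\eta_n-\eta_{n-1}=\delta_n-\Delta_n$, we get

$$\begin{aligned}|\eta_n|^2+2sD_n&\le|\eta_{n-1}-\Delta_n|^2+2\langle\Delta_n-\rho_n,\eta_n\rangle+|\delta_n|^2\\&=|\eta_{n-1}|^2+2\langle\Delta_n,\delta_n\rangle-|\Delta_n|^2-2\langle\rho_n,\eta_n\rangle+|\delta_n|^2\\&\le|\eta_{n-1}|^2+2|\delta_n|^2+2|\rho_n||\eta_n|.\end{aligned}\tag{17}$$

Summing, we see that the running maximum $M_n$ of $|\eta_n|$ satisfies $M_n^2\le a+bM_n$ with constants $a$ and $b$. So $(\eta_n)$ is bounded and the last two terms of (17) are summable. It follows that $\sum D_n<\infty$ and that $|\eta_n|$ converges. By (12), we have shown that

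$$\lim_{n\to\infty}|x_n-\Gamma(sn)-u|\quad\text{exists for each zero }u\text{ of }N. \tag{18}$$

Fix one such zero, together with its sequences $\gamma_n$, $\mu_n$ and $D_n$. Since $\sum\ell_k'(sn)=\infty$, there is a subsequence along which $D_n/\ell_k'(sn)\to0$ and $x_n-\Gamma(sn)$ converges to a point $\xi$.

Put $\hat u:=J^N\xi$ and $\hat v:=\xi-\hat u$. Let $(\hat\gamma_n,\hat\mu_n)\in\partial\Phi$ be the value at $t=sn$ of the curve associated with $(\hat u,\hat v)\in N$. Adding the inequalities

$$f(x_n)-f(\hat\gamma_n)\ge\langle\hat\mu_n,x_n-\hat\gamma_n\rangle,\qquad f(\hat\gamma_n)-f(\gamma_n)\ge\langle\mu_n,\hat\gamma_n-\gamma_n\rangle,$$

we obtain

$$D_n\ge\langle\hat\mu_n-\mu_n,\ x_n-\hat\gamma_n\rangle.$$

By (12), $(\hat\mu_n-\mu_n)/\ell_k'(sn)\to\hat v$, and along our subsequence $x_n-\hat\gamma_n\to\xi-\hat u=\hat v$. Dividing by $\ell_k'(sn)$ and passing to the limit gives $0\ge|\hat v|^2$. Thus $\xi$ is a zero of $N$. Now (18), with $u=\xi$, shows that the whole sequence $x_n-\Gamma(sn)$ converges to $\xi$.

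The profile is unique because the norm of a nonzero profile tends to infinity. By (16) and the Cauchy–Schwarz inequality, $|x_n|=o(\sqrt n)$, so the exponents of $\psi_0$ are smaller than $1/2$.

If $\Gamma=0$, then $(x_n)$ converges to a fixed point of $P_\Omega(I-sG)$, that is, to a minimizer of $f$ over $\Omega$. Conversely, if $y$ is such a minimizer, then (15) and (16) show that $(x_n)$ is bounded, whence $\Gamma=0$. □

The use of (18) together with a cluster point follows the familiar pattern of convergence proofs for gradient systems; see [6]. Here the zeros of $N$ take the place of the missing minimizers.

**Corollary 6.** *Under the assumptions of Theorem 1, the difference of any two sequences generated by (2) with the same $s$ converges. If $f$ does not attain its infimum over $\Omega$, then there are $0\le k\le d$, a rational $q\in(0,1]$ and a vector $c\neq0$, all independent of $x_0$ and $s$, such that*

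$$\frac{x_n}{\ell_k(sn)^q}\to c\qquad\text{and}\qquad\frac{x_n}{|x_n|}\to\frac c{|c|}.$$

For a nonexpansive mapping $S$ on a Hilbert space, Pazy [14] proved that $S^nx/n$ converges. In the case of (2) this limit is always zero. Bauschke, Dao and Moursi [1] asked for conditions under which $S^nx-S^ny$ must converge. Bauschke, Douglas and Moursi [2] conjectured that unbounded orbits have a limiting direction, and Ryu [15] disproved this in general. Corollary 6 establishes both properties for (2) with semialgebraic data.

Limiting directions of unbounded gradient trajectories of smooth semialgebraic functions were obtained by Grandjean [10]. Iterated logarithms appear in the analysis by Soudry et al. [16] of gradient descent for classification losses with exponential tails. The next example shows that polynomial constraints alone produce them, to any depth.

Examples 7 and 8 use the following device. Let $F\ge0$ be a lower semicontinuous function on $\mathbb R^d$ which is differentiable on its open domain and for which $\sqrt F$ is convex. Take $p=0$, $r=1$, $\beta_1=s=1$, $\Omega=\mathbb R^d$, and

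$$T_1x:=(x,0)\in\mathbb R^{d+1},\qquad Q_1:=\{(x,h):h\ge\sqrt{2F(x)}\}.$$

Then $L=1$, and $x_n=T_1^*P_{Q_1}T_1x_{n-1}$ minimizes $|x-x_{n-1}|^2+2F(x)$. So (2) becomes

$$x_n+\nabla F(x_n)=x_{n-1}. \tag{19}$$

**Example 7.** *In Theorem 1, all of $\psi_0,\dots,\psi_{d-1}$ may be nonzero.*

For $x=(\xi_1,\dots,\xi_d)\in(0,\infty)^d$, let

$$F(x):=\sum_{j=1}^d\xi_j^{-1}(\xi_1\cdots\xi_{j-1})^{-3},$$

and let $F:=+\infty$ elsewhere. The square root of each summand is log-convex, hence convex. Thus $\sqrt F$ is convex, and $Q_1$ is closed, convex and semialgebraic.

Start at $x_0=(1,\dots,1)$. By (19), the coordinates $\xi_j(n)$ of $x_n$ increase, and

$$\xi_j(n)-\xi_j(n-1)=\frac{1+\theta_j(n)}{\xi_j(n)^2\,\big(\xi_1(n)\cdots\xi_{j-1}(n)\big)^3},\qquad0\le\theta_j(n)\le\frac{3d}{\xi_j(n)^2}.$$

If $\sum_n(\xi_1(n)\cdots\xi_{j-1}(n))^{-3}=\infty$, it follows that $\xi_j(n)\to\infty$ and

$$\xi_j(n)^3-\xi_j(n-1)^3\sim3\big(\xi_1(n)\cdots\xi_{j-1}(n)\big)^{-3}.$$

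Induction on $j$ gives $\xi_1(n)\sim(3n)^{1/3}$ and $\xi_j(n)\sim\ell_{j-1}(n)^{1/3}$ for $2\le j\le d$.

**Example 8.** *Without semialgebraicity, the difference of two orbits of (2) may diverge, even when $H_1=\mathbb R^2$.*

As in Hundal's example [11], we turn a vector by many projections through small angles. Choose $\varphi_k\in[0,\pi/2]$ with $\varphi_0=0$ and $\sum(\varphi_k-\varphi_{k-1})^2\le1$, taking each of the values $0$ and $\pi/2$ infinitely often. Let $\nu_k:=(\cos\varphi_k,\sin\varphi_k)$. Starting from $y_0:=(0,0)$ and $\tilde y_0:=(0,1)$, define

$$a_k:=1+|y_{k-1}|+|\tilde y_{k-1}|,\qquad K_k:=\{x:\langle\nu_k,x\rangle\ge a_k\},$$

$$y_k:=P_{K_k}y_{k-1},\qquad\tilde y_k:=P_{K_k}\tilde y_{k-1}.$$

Both points are projected onto the line bounding $K_k$, so

$$\tilde y_k-y_k=\lambda_k(-\sin\varphi_k,\cos\varphi_k),\qquad\lambda_k=\prod_{j=1}^k\cos(\varphi_j-\varphi_{j-1})\ge\frac12. \tag{20}$$

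Choose positive numbers $\epsilon_k$ and positive integers $n_k$, in the order $\epsilon_1,n_1,\epsilon_2,n_2,\dots$, so that $\sum\epsilon_ka_k^2<\infty$ and

$$(1+\epsilon_k)^{-n_k}a_k+n_k\sigma_k\le\frac{2^{-k}}{10},\qquad\text{where }\sigma_k:=\sum_{j>k}\epsilon_ja_j.$$

The function $F:=\frac12\sum\epsilon_k\operatorname{dist}(\cdot,K_k)^2$ is finite, its square root is convex, and $\nabla F=\sum\epsilon_k(I-P_{K_k})$. By (19), the algorithm iterates the nonexpansive mapping $S:=(I+\nabla F)^{-1}$.

All the $\nu_j$ lie in the first quadrant. Therefore each point of the segment $[y_{k-1},y_k]$ belongs to $K_j$ for $j<k$, and is within $a_j$ of $K_j$ for $j>k$. Its projection onto $K_k$ is $y_k$. Hence the points $z_l:=y_k+(1+\epsilon_k)^{-l}(y_{k-1}-y_k)$ satisfy

$$|z_l-Sz_{l-1}|\le|z_l+\nabla F(z_l)-z_{l-1}|\le\sigma_k.$$

Since $|y_{k-1}-y_k|\le a_k$, it follows that $|S^{n_k}y_{k-1}-y_k|\le2^{-k}/10$. Consequently, $|S^{n_1+\dots+n_k}y_0-y_k|\le1/10$, and the same holds for $\tilde y_0$ and $\tilde y_k$.

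Along a subsequence, $S^n\tilde y_0-S^ny_0$ is thus within $1/5$ of the vectors (20). Those with $\varphi_k=0$ are at distance at least $1/\sqrt2>2/5$ from those with $\varphi_k=\pi/2$. So $S^n\tilde y_0-S^ny_0$ diverges.

Lemma 5 also describes the orbits of mappings which have no gradient structure.

**Theorem 9.** *Let $S:\mathbb R^d\to\mathbb R^d$ be semialgebraic and nonexpansive with respect to some norm. Then there is a unique profile $\Gamma$ such that, for every $x\in\mathbb R^d$,*

$$S^nx=\Gamma(n)+O(1)\quad\text{as }n\to\infty.$$

*In particular, if the orbits are unbounded, then $S^nx/|S^nx|$ converges.*

*Proof.* Let $A$ be the graph of $I-S$. For $\lambda>0$, the equation $x+\lambda(x-Sx)=z$ has a unique solution by Banach's contraction principle, and this solution depends nonexpansively on $z$. So $A$ is m-accretive.

Apply Lemma 5, and let $(\gamma,\mu)$ be the curve associated with a zero of $N$. Then $S\gamma(n)=\gamma(n)-\mu(n)$, so

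$$\|S^{n+1}x-\gamma(n+1)\|\le\|S^nx-\gamma(n)\|+\|\gamma(n+1)-\gamma(n)+\mu(n)\|$$

for large $n$. The last term is summable by (13) and (14), and $\gamma-\Gamma$ is bounded by (12). This proves the expansion. Uniqueness and the final assertion follow by considering leading terms. □

For piecewise affine $S$, Kohlberg [12] proved the existence of an invariant half-line, which gives $S^nx=nc+O(1)$. For semialgebraic, and more generally definable, nonexpansive mappings, the convergence of $S^nx/n$ is known; see [5].

The closest earlier result is that of Bewley and Kohlberg [3]. It concerns the Shapley operator $S$ of a finite zero-sum stochastic game, which is semialgebraic and nonexpansive in the maximum norm. They showed that the value $S^n0$ of the $n$-stage game is a Puiseux polynomial in $n$ up to an error $O(\log n)$. Theorem 9 expands this error down to a bounded term. It also applies to cyclic projections and to the Douglas–Rachford iteration for closed convex semialgebraic sets, whether or not they intersect.

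**Example 10.** *The remainder in Theorem 9 need not converge, even if $S$ is averaged with respect to the Euclidean norm.*

On $K:=\{(u,v)\in\mathbb R\times\mathbb C:u\ge2,\ |v|\le1\}$, define

$$M(u,v):=\big(-1-u^{-1},\ (iu^{-1}+u^{-2})v\big).$$

Its derivative, applied to $w=(a,b)$, is

$$M'w=\big(u^{-2}a,\ (iu^{-1}+u^{-2})b-u^{-2}(i+2u^{-1})va\big).$$

Since $|i+2u^{-1}|\le\sqrt2$, we have $\langle M'w,w\rangle\ge|w|^2/(4u^2)$ and $|M'w|\le2|w|/u$. Hence $I-M/8$ is nonexpansive on $K$. The semialgebraic mapping $S:=(I-M/16)P_K$ is thus a composition of two firmly nonexpansive mappings, and so it is averaged.

The orbits of $(2,0)$ and $(2,1)$ remain in $K$. They have the form $(u_n,0)$ and $(u_n,v_n)$, where $u_n\sim n/16$ and

$$v_{n+1}=\Big(1-\frac{i}{16u_n}-\frac1{16u_n^2}\Big)v_n.$$

Here $|v_n|$ has a positive limit, while the increments of $\arg v_n$ are asymptotic to $-1/n$. So the difference of the two orbits diverges.

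Theorem 1 has a continuous-time version. Let $\Phi$ be any proper, lower semicontinuous, convex and semialgebraic function on $\mathbb R^d$, not necessarily bounded below, and let $\Gamma$ be the profile given by Lemma 5 for $\partial\Phi$. Then $x(t)-\Gamma(t)$ converges for every solution of $x'\in-\partial\Phi(x)$. Indeed, with $D:=\Phi(x)-\Phi(\gamma)-\langle\mu,x-\gamma\rangle$, inequality (17) is replaced by

$$\frac12\frac d{dt}|x-\gamma|^2+D\le|\gamma'+\mu|\,|x-\gamma|\quad\text{a.e.},$$

and the argument after (17) goes through with integrals in place of sums.

The convergence in (4) also survives summable errors, by the argument used for convergent orbits in [7]. Let $S:=P_\Omega(I-sG)$ and suppose that $\sum|y_{n+1}-Sy_n|<\infty$. For each $m$, the sequence $S^{n-m}y_m-\Gamma(sn)$ converges, by Theorem 1 and because $\Gamma'(t)\to0$. It differs from $y_n-\Gamma(sn)$ by at most $\sum_{j\ge m}|y_{j+1}-Sy_j|$. Hence $y_n-\Gamma(sn)$ is a Cauchy sequence.

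Lastly, the restriction to finite dimensions cannot be removed, even for a single linear equation. In $\ell_2$, take $p=0$, $r=1$, $\beta_1=s=1$, $\Omega=\ell_2$, $T_1:=\operatorname{diag}(1/j)$ and $Q_1:=\{(1/j)_{j\ge1}\}$. Every coordinate of $x_n$ tends to $1$. Thus $|x_n|\to\infty$ and $x_n/|x_n|$ converges weakly to zero, which rules out an expansion of the form (3).
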